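# Sharp Angular Degrees for Universal Approximation by Equivariant Message-Passing Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the angular degrees with which the bilinear-readout equivariant message-passing network (BREMP) is a universal approximator of atomic energies. Suppose that no atom has more than $\kappa$ neighbors at one distance and that $T$ hops cover the physical range. Ming and Wang proved universality with filters of degree $\kappa$ and features of degree $T(\kappa-1)+1$, and left open whether these bounds are needed. We show that features of degree $\kappa$ suffice at every depth, and that neither degree can be smaller than $\kappa$. More generally, for any choice of layerwise filter degrees up to $\kappa$, we decide whether universality is possible and find the least feature degree that gives it. The construction interpolates neighbor features with matrix-valued Lagrange factors, which do not raise the representation degree. It needs a width polynomial in the depth, and it extends to forces and higher derivatives. The matching lower bound comes from a tree of twisted regular polygons.

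## 1. Introduction

Equivariant interatomic potentials such as NequIP [3] and MACE [2] follow tensor field networks [13] in attaching spherical tensors to atoms and coupling them to spherical harmonics of the bond directions. Two angular degrees govern such a network. The *filter degree* bounds the harmonics, and the *feature degree* bounds the tensors passed between atoms. The cost of a layer rises steeply with both. This paper asks how small they can be in a network that approximates every atomic energy.

On fully connected point clouds, Dym and Maron [7] proved universality with unbounded degrees. Hordan et al. [8] showed that a degree quadratic in the number of points separates all clouds. Dym et al. [5] obtained a complete architecture with vector features alone, again using all pairwise interactions.

On sparse graphs, vector features identify generic connected configurations [12], but low degrees lose the orientation of symmetric neighborhoods [4, 9]. Hordan et al. [8] also separate clouds with a degree quadratic in the neighborhood size, under overlap and asymmetry conditions. Their lower bound uses two coaxial polygons and weakens as the depth grows.

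The closest result is due to Ming and Wang [10, Theorem 5.3]. They assume that no atom has more than $\kappa$ neighbors at one distance within the layer cutoff, and that $T$ hops reach every atom in the physical range. They prove that $T$-layer BREMPs with filter degree $\kappa$ and feature degree $T(\kappa-1)+1$ are then universal.

We address three questions left open in [10, §7]. First, must the feature degree grow with the depth? Second, what is the least filter degree? Third, can the forces be approximated along with the energy? The first two are answered by Theorems 4.1 and 5.3, which we state informally together.

**Main result.** *Let $f_1,\dots,f_T\le\kappa$ bound the filter degrees of the successive layers, and let $L$ bound the feature degree. These BREMPs are universal under the two hypotheses above, for all cutoffs and density bounds, if and only if*

$$
f_1\ge\kappa,\qquad f_t\ge\lfloor\kappa/2\rfloor\quad(2\le t\le T),\qquad
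L\ge\kappa+\sum_{t=2}^T\max(0,\kappa-1-f_t). \tag{D}
$$

Thus each unit by which a later filter falls below $\kappa-1$ costs exactly one unit of feature degree. The two extreme choices compare with [10] as follows.

| | first filter | later filters | feature degree |
|---|---|---|---|
| Ming and Wang [10] | $\kappa$ | $\kappa$ | $T(\kappa-1)+1$ |
| smallest features | $\kappa$ | $\kappa-1$ | $\kappa$ |
| smallest filters | $\kappa$ | $\lfloor\kappa/2\rfloor$ | $\kappa+(T-1)\lfloor(\kappa-1)/2\rfloor$ |

For five layers and shells of twelve atoms, the feature degree drops from $56$ to $12$. We also reduce the message-passing width, which is exponential in $T$ in the construction of [10], to a bound cubic in $T$. Theorem 4.2 answers the third question with the same degrees and gives a rate in the depth of the readout. As in [10], the hidden degree and width of the readout are unrestricted.

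Section 2 fixes the setting. Section 3 constructs complete representations under (D), and §4 derives the approximation theorems. Section 5 proves necessity. Section 6 discusses the scope of the results.

## 2. Setting and network architecture

### 2.1. Atomic environments and target functions

Fix a layer cutoff $r_c>0$, a physical range $R_c\ge r_c$, and integers $\kappa,T,M,Z\ge1$. A configuration is a finite set of atoms with distinct positions $x_j\in\mathbb R^3$ and types $z_j\in\{1,\dots,Z\}$. Write $x_{jk}=x_k-x_j$, $r_{jk}=|x_{jk}|$, and $\hat x_{jk}=x_{jk}/r_{jk}$. The *neighbors* of $j$ form the set $\mathcal N(j)=\{k\ne j:r_{jk}<r_c\}$, and hops are counted in the resulting graph. The neighbors at one distance from $j$ form a *shell*.

The *$t$-hop environment* of $j$ consists of $z_j$ and the set of pairs $(x_{jk},z_k)$ for the other atoms within $t$ hops. The *physical environment* is defined in the same way from the atoms with $r_{jk}<R_c$.

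A *rooted configuration* has a distinguished atom $o$ at the origin. Those with a given list of types form an open subset of some $\mathbb R^{3n}$, called a stratum, and we use the disjoint union topology on the strata. An environment becomes a rooted configuration once its atoms are listed.

**Definition 2.1 (Admissible classes).** The set $\mathcal X_\kappa$ consists of the rooted configurations with at most $M$ atoms in every open ball of radius $R_c$ and at most $\kappa$ atoms in every shell of every atom. A class $A\subseteq\mathcal X_\kappa$ is *admissible* if, in each of its members, all atoms at distance less than $R_c$ from the root are within $T$ hops of it.

Every class in [10, Theorem 5.3] is admissible. We also allow atoms beyond $T$ hops, so atoms may enter and leave the environment within one compact set.

The target space $\mathcal F^0_{R_c}$ of [10] consists of the $O(3)$-invariant functions $\varepsilon$ of the physical environment that are continuous in the displacements, including when atoms leave through the sphere of radius $R_c$. We write $g_\varepsilon(X)$ for the value of $\varepsilon$ at the root of $X$. This function is continuous on $\mathcal X_\kappa$.

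### 2.2. Equivariant convolutions and the BREMP

Let $V_l$ be the real irreducible representation of $SO(3)$ of degree $l$, and let $Y^{(l)}:S^2\to V_l$ collect the spherical harmonics of that degree. Every equivariant bilinear map $V_{l_1}\times V_{l_2}\to V_l$ is a multiple of the Clebsch–Gordan coupling $(u\otimes v)^{(l)}$, which vanishes unless $|l_1-l_2|\le l\le l_1+l_2$. Features lie in $\mathcal V=\bigoplus_{l\le L}V_l\otimes\mathbb R^C$, where $C$ is the *width*. A rotation $R$ acts on $\mathcal V$ by $D(R)$.

**Definition 2.2 (BREMP [10]).** Let $\mathbf f=(f_1,\dots,f_T)$ be a tuple of nonnegative integers. A network of the family $\mathcal B(\mathbf f,L)$ starts from a degree-$0$ embedding $h_j^{[0]}$ of the type $z_j$ and computes

$$
h_j^{[t]}=h_j^{[t-1]}+b_t+\sum_{k\in\mathcal N(j)}W_t(x_{jk})\,h_k^{[t-1]},\qquad t=1,\dots,T. \tag{2.1}
$$

The bias $b_t$ has degree $0$. Each block of $W_t(x)$ from a channel of degree $l$ to a channel of degree $l'$ has the form

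$$
v\mapsto\sum_{l_f\le f_t}\chi(|x|)\,p_{l_f}(|x|)\,\bigl(Y^{(l_f)}(\hat x)\otimes v\bigr)^{(l')},
$$

with its own profiles $p_{l_f}\in C([0,r_c])$. The envelope $\chi$ is fixed and continuous, positive on $[0,r_c)$, and zero on $[r_c,\infty)$. The *representation* is $\Phi(X)=h_o^{[T]}$, and the energy is $\mathrm{BN}\circ\Phi$ for a bilinear network $\mathrm{BN}$ with scalar output. The width and all parameters are free.

The channel mixing that follows the convolution in [10] has been absorbed into the profiles. The kernels satisfy

$$
W_t(Rx)=D(R)\,W_t(x)\,D(R)^{-1}, \tag{2.2}
$$

and $h_j^{[t]}$ is an equivariant function of the $t$-hop environment of $j$.

A bilinear network composes equivariant affine maps with *blocks* on a hidden feature space of any size. A block adds linear combinations of Clebsch–Gordan products of two affine images of its input to a third affine image. We use the following result [10, Proposition 4.2]: *every $SO(3)$-equivariant polynomial map between feature spaces is realized exactly by a bilinear network.*

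For each $0<r\le r_c$ there is a smooth function $\chi_r$, positive on $[0,r)$ and zero on $[r,\infty)$, that equals $\chi$ times a continuous profile. For $r<r_c$, any smooth function with this sign pattern serves. For $r=r_c$, take $\sum_n c_n\chi_{r_n}$ with $r_n\uparrow r_c$ and with $c_n>0$ decreasing sufficiently fast. Replacing $\chi$ by $\chi_{r_c}$ can only shrink the family, so we assume in §§3–4 that $\chi$ is smooth.

The next lemma is standard. It lets us design kernels in Cartesian form.

**Lemma 2.3.** *Let $U$ be a finite-dimensional representation whose irreducible summands have degree at most $L$. Let $\Psi:S^2\to\mathrm{Hom}(V_l,U)$ be a polynomial of degree at most $f$ such that $(x,v)\mapsto\Psi(x)v$ is equivariant. For every profile $p$, the kernel $\chi(|x|)p(|x|)\Psi(\hat x)$ has the form in Definition 2.2, with filter degree at most $f$ and output degree at most $L$.*

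*Proof.* Expansion in spherical harmonics gives $\Psi(x)v=\sum_{l_f\le f}B_{l_f}(Y^{(l_f)}(x),v)$ with unique bilinear maps $B_{l_f}$. Uniqueness makes each $B_{l_f}$ equivariant. Its component in an irreducible summand of $U$ is therefore a multiple of a Clebsch–Gordan coupling. ∎

### 2.3. Completeness and universal approximation

**Definition 2.4.** A $t$-layer representation $\Phi$ is *complete* if any $X,X'\in\mathcal X_\kappa$ with $\Phi(X)=\Phi(X')$ have the same $t$-hop environment at the root. It is *regular* if it is smooth and, at every $X\in\mathcal X_\kappa$, each velocity field in the kernel of $d\Phi(X)$ vanishes on all atoms within $t$ hops of the root.

Environments are compared in the fixed frame. By equivariance, this is the completeness of [10]. Regularity is its infinitesimal counterpart and is needed only for derivatives.

**Definition 2.5.** A family of networks is *universal* on $A$ if its energies approximate $g_\varepsilon$ uniformly on $K$, to any accuracy, for every $\varepsilon\in\mathcal F^0_{R_c}$ and every compact $K\subseteq A$.

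Throughout, we put

$$
\alpha_t=\max(0,\kappa-1-f_t)\quad(t\ge2),\qquad L_t=\kappa+\alpha_2+\dots+\alpha_t\quad(t\ge1).
$$

The condition $f_t\ge\lfloor\kappa/2\rfloor$ is equivalent to $\alpha_t\le f_t$, and also to $2\alpha_t\le\kappa-1$. The last condition of (D) reads $L\ge L_T$.

## 3. Completeness with small degrees

The first layer locates the neighbors. Each later layer must recover the features attached to these known positions. This scheme follows [10, §3]. The saving in degree comes from a different interpolation in the later layers.

### 3.1. One layer

The completeness part of the following lemma is [10, Proposition 3.2]. We repeat the argument briefly and add regularity.

**Lemma 3.1.** *There is a complete and regular one-layer representation with filter and feature degrees at most $\kappa$.*

*Proof.* Use a one-hot embedding of the types. In further channels, store the moments

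$$
\sum_{k\in\mathcal N(o),\ z_k=z}\chi(|x_k|)\,|x_k|^n\,x_k^{\otimes d},
\qquad 1\le z\le Z,\quad 0\le n<2M,\quad 0\le d\le\kappa .
$$

Lemma 2.3 realizes them with the stated degrees. Fix a type. For every polynomial $p$ of degree less than $2M$, every $v\in\mathbb R^3$, and $d\le\kappa$, the sum

$$
\sum_k(\chi p)(|x_k|)\,(v\cdot x_k)^d \tag{3.1}
$$

over neighbors of that type is a linear function of the feature.

Suppose that two configurations have equal features. Their root types agree, and their neighbors occupy at most $2M$ radii in total. Choose $p$ so that $\chi p$ is $1$ at one of these radii and $0$ at the others. Then (3.1) shows that the two point sets at this radius have the same size, at most $\kappa$, and the same power sums of $v\cdot x_k$ up to order $\kappa$. By Newton's identities their projections on $v$ agree as multisets. Taking $v$ so that the projection is injective on their union shows that the sets agree.

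For regularity, let $\dot x$ be in the kernel of the differential. Atoms with $|x_k|\ge r_c$ do not contribute, since $\chi$ and $\chi'$ vanish there. By Hermite interpolation, choose $p$ so that $\chi p$ is $1$ at one occupied radius and $0$ at the others, with zero derivative at all of them. Differentiating (3.1) gives

$$
\sum_k(v\cdot x_k)^{d-1}(v\cdot\dot x_k)=0,\qquad 1\le d\le\kappa,
$$

where the sum now has at most $\kappa$ terms. For almost every $v$ the numbers $v\cdot x_k$ are distinct, and this Vandermonde system gives $v\cdot\dot x_k=0$. Hence $\dot x_k=0$. ∎

### 3.2. Interpolation on a shell

In [10], one neighbor is isolated by a product of scalar affine functions that vanish at the others. Each such factor raises the representation degree by one. We also use matrix-valued factors that act on one tensor index of the feature and leave the number of indices unchanged.

Realize $V_l$ as the symmetric traceless tensors in $(\mathbb R^3)^{\otimes l}$. For $x,v\in\mathbb R^3$, set

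$$
S(x)=(1,x)\in\mathbb R\oplus\mathbb R^3,\qquad
Q(x)v=(v,\ x\cdot v,\ x\times v)\in\mathbb R^3\oplus\mathbb R\oplus\mathbb R^3 .
$$

For integers $a\ge0$ and $0\le b\le l$, define

$$
\Psi_{a,b}(x)v=S(x)^{\otimes a}\otimes\bigl(Q(x)^{\otimes b}\otimes\mathrm{Id}^{\otimes(l-b)}\bigr)v,\qquad v\in V_l .
$$

**Lemma 3.2.** *The kernel $\Psi_{a,b}$ is equivariant, with filter degree at most $a+b$ and output degree at most $l+a$. If $x_1,\dots,x_n\in S^2$ are distinct and $n\le2a+b+1$, then the linear map*

$$
(v_1,\dots,v_n)\mapsto\sum_{k=1}^n\Psi_{a,b}(x_k)v_k
$$

*is injective on $V_l^n$.*

*Proof.* The maps $S$ and $Q$ are $SO(3)$-equivariant and affine in $x$. The output space is a tensor product of $l+a$ representations, each containing only degrees $0$ and $1$. The degree bounds follow from Lemma 2.3.

Fix an index $i$. Distribute the other points among the factors, giving at most two to each factor $S$ and at most one to each factor $Q$.

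A line meets the sphere in at most two points. For each factor $S$ there is therefore an affine function that equals $1$ at $x_i$ and vanishes at the assigned points. It has the form $\sigma S(x)$ for a linear functional $\sigma$.

For a factor $Q$ with assigned point $x_k$, put $d=x_i-x_k$ and define the linear map

$$
P(v,\tau,w)=\frac{(\tau-x_k\cdot v)\,d-d\times(w-x_k\times v)}{|d|^2}.
$$

Then

$$
PQ(x)v=\frac{\bigl((x-x_k)\cdot v\bigr)d-d\times\bigl((x-x_k)\times v\bigr)}{|d|^2}.
$$

This vanishes at $x=x_k$. It equals $v$ at $x=x_i$, because $d\times(d\times v)=(d\cdot v)d-|d|^2v$. For a factor $Q$ with no assigned point, take $P(v,\tau,w)=v$.

Let $\Pi_i$ be the tensor product of these maps $\sigma$ and $P$ with the identity on the last $l-b$ factors. Then $\Pi_i\Psi_{a,b}(x_k)v=\delta_{ik}v$. Applying $\Pi_i$ to the sum returns $v_i$. ∎

The formula for $P$ is the familiar division of the quaternion product $dv$ by $d$.

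### 3.3. Multiple layers

A scalar factor removes two points and raises the feature degree. A matrix factor removes one point and does not. Balancing the two kinds gives (D).

**Proposition 3.3 (Multi-layer completeness).** *Under (D), some network of $\mathcal B(\mathbf f,L)$ has a complete and regular representation.*

*Proof.* We construct a complete and regular $t$-layer representation of degree at most $L_t$ by induction. Lemma 3.1 treats $t=1$. Let $t\ge2$, and write $h_k$ for the features after $t-1$ layers.

Put $\beta=\kappa-1-2\alpha_t\ge0$. For a channel of degree $l\le L_{t-1}$, choose

$$
b=\min(l,\beta),\qquad a=\alpha_t+\beta-b .
$$

Then

$$
a+b=\kappa-1-\alpha_t\le f_t,\qquad
2a+b\ge2\alpha_t+\beta=\kappa-1,\qquad
l+a=\alpha_t+\max(l,\beta)\le L_t .
$$

Let $v_k\in V_l$ be this channel of $h_k$. Form the sums

$$
\sum_{k\in\mathcal N(j)}\chi(r_{jk})\,r_{jk}^{\,n}\,\Psi_{a,b}(\hat x_{jk})v_k,\qquad 0\le n<M, \tag{3.2}
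$$

and collect them, for all channels, into a message $m_j$. Writing $m_j$ into channels that were zero gives a layer (2.1) with output $(h_j,m_j)$ and the required degrees.

For fixed neighbor displacements, the linear map

$$
(h_k)_{k\in\mathcal N(j)}\mapsto m_j \tag{3.3}
$$

is injective. Indeed, there are at most $M$ shells, so Lagrange interpolation in the radius extracts from (3.2) the sum over each shell. A shell has at most $\kappa\le2a+b+1$ points, so Lemma 3.2 recovers every $v_k$.

Suppose that $(h_o,m_o)$ agrees for two configurations. Since $t-1\ge1$, completeness of $h_o$ gives the same root type and neighbor displacements. By (3.3), corresponding neighbors have equal features, and hence equal $(t-1)$-hop environments. Translating these environments by the displacements $x_{ok}$ and taking the union gives the same $t$-hop environment.

Suppose next that a velocity field gives $\dot h_o=0$ and $\dot m_o=0$. By regularity of $h_o$, the neighbors of the root are at rest. The kernel and its derivative vanish at all other atoms. Thus $\dot m_o$ is the image of $(\dot h_k)$ under (3.3), and $\dot h_k=0$ for every neighbor $k$. Regularity with $k$ as the root shows that all atoms within $t-1$ hops of $k$ are at rest. This completes the induction. ∎

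Storing each message separately multiplies the width at every layer. A generic projection avoids this. The argument is the dimension count of Whitney's embedding theorem, in the spirit of its use for invariants by Dym and Gortler [6].

**Proposition 3.4 (Polynomial width).** *Under (D), some network of $\mathcal B(\mathbf f,L)$ of width $C=\max(Z,\,48MT^3+1)$ has a complete and smooth representation.*

*Proof.* The atoms within $T$ hops lie in $8T^3$ cubes of side $r_c$, so there are at most $N=8MT^3$ of them.

Suppose that a smooth feature $h$ of width $C$ and a smooth message $m$ of some width $C'$ form a complete pair at depth $t$. Let $B\in\mathbb R^{C\times C'}$ act on the channel index in each degree. Then $h+Bm$ is the output of a layer of width $C$ with the same degree bounds. We show that it is complete for almost every $B$.

It suffices to compare rooted configurations $X,X'$ with at most $N$ atoms. If $m(X)=m(X')$, equality of $h+Bm$ gives equality of $(h,m)$. Otherwise, some component $(l,\mu)$ has a nonzero channel vector $v=m^{(l)}_\mu(X)-m^{(l)}_\mu(X')\in\mathbb R^{C'}$. On the open set where $v\ne0$, the map

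$$
(B,X,X')\mapsto h^{(l)}_\mu(X)-h^{(l)}_\mu(X')+Bv\in\mathbb R^C
$$

is a submersion, since its derivative in $B$ is onto. Its zero set is a manifold of dimension at most $CC'+6N-C<CC'$, whose projection to the matrices $B$ has measure zero. There are finitely many strata and components, which proves the claim.

Lemma 3.1 supplies the first complete pair. The induction step of Proposition 3.3 supplies each later one, because its completeness argument uses only the completeness and the degree bound of the input. ∎

## 4. Universal approximation by the BREMP

We pass from completeness to approximation as in [10, §§4–5]. For a polynomial $P$ on $\mathcal V$, let $\bar P(h)=\int_{SO(3)}P(D(R)h)\,dR$, with $dR$ the normalized Haar measure. This is an invariant polynomial of no larger degree. For an invariant function $g$,

$$
(\bar P\circ\Phi-g)(X)=\int_{SO(3)}(P\circ\Phi-g)(RX)\,dR . \tag{4.1}
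$$

**Theorem 4.1 (Universal approximation).** *Under (D), the family $\mathcal B(\mathbf f,L)$ is universal on every admissible class. One fixed representation of width $\max(Z,\,48MT^3+1)$ serves for all targets, compact sets, and accuracies.*

*Proof.* Take $\Phi$ from Proposition 3.4. Let $K$ be compact and admissible. Adding all rotations of its members preserves both properties. By completeness and admissibility, $g_\varepsilon$ is constant on the fibers of $\Phi|_K$. Since $K$ is compact, $\Phi:K\to\Phi(K)$ is a quotient map. Hence $g_\varepsilon=F\circ\Phi$ with $F$ continuous on $\Phi(K)$.

Given $\delta>0$, the Weierstrass theorem provides a polynomial $P$ within $\delta$ of $F$ on $\Phi(K)$. By (4.1), $\bar P\circ\Phi$ is within $\delta$ of $g_\varepsilon$ on $K$. A bilinear network realizes $\bar P$. ∎

For derivatives we need a smooth factorization. The difficulty is that a representation is not an immersion in the position of an atom about to enter the $T$-hop environment. We overcome it by running several slightly shorter cutoffs in parallel channels. Write $\|\cdot\|_{C^q(K)}$ for the maximum on $K$ of the Euclidean norms of all position derivatives up to order $q$.

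**Theorem 4.2 (Approximation of derivatives).** *Assume (D). Let $K\subseteq\mathcal X_\kappa$ be compact, and suppose that in each of its members all atoms at distance at most $R_c$ from the root are within $T$ hops. Let $g_\varepsilon$ be defined and of class $C^s$ near $K$, for an integer $s\ge1$. Then $\mathcal B(\mathbf f,L)$ contains networks with a common smooth representation $\Phi$ and readouts $\mathrm{BN}_n$ of $n$ blocks such that*

$$
\|\mathrm{BN}_n\circ\Phi-g_\varepsilon\|_{C^q(K)}=o\bigl(2^{-(s-q)n}\bigr)\quad\text{as }n\to\infty,\qquad 0\le q\le s .
$$

*Proof.* Write $g=g_\varepsilon$. We may assume that $K$ is rotation invariant. For $0<r\le r_c$, let $\Phi_r$ be the representation of Proposition 3.3 built with cutoff $r$ and envelope $\chi_r$. It belongs to the family at cutoff $r_c$, and the shell bound remains valid at cutoff $r$.

*Factorization near a fiber.* Fix $X_0\in K$, and let $E_0$ be its $T$-hop environment, viewed as a rooted configuration. Choose $r<r_c$ larger than every distance between neighbors in $E_0$. By regularity, $\Phi_r$ is an immersion at $E_0$.

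Let $X\in K$ satisfy $\Phi_{r_c}(X)=\Phi_{r_c}(X_0)$. By completeness, the $T$-hop environment of $X$ is a copy of $E_0$. For $X'$ near $X$, let $E'$ be the perturbed copy inside $X'$. The remaining atoms are farther than $R_c$ from the root, so $g(X')=g(E')$. Every pair at distance less than $r$ in $X'$ is at distance less than $r_c$ in $X$, so $\Phi_r(X')=\Phi_r(E')$.

Taking $X=X_0$ shows that $g$ is $C^s$ near $E_0$. Compose $g$ with a smooth local left inverse of the immersion and multiply by a bump function. This gives a $C^s$ function $F_0$ on the feature space with $g=F_0\circ\Phi_r$ near $E_0$. By the previous paragraph, the same identity holds on an open set $O$ containing the whole fiber of $\Phi_{r_c}|_K$ through $X_0$.

*Gluing.* The complement $U$ of the compact set $\Phi_{r_c}(K\setminus O)$ is a neighborhood of $\Phi_{r_c}(X_0)$. Cover $\Phi_{r_c}(K)$ by finitely many such sets $U_i$, with associated $O_i$, $r_i$, and $F_i$. Choose $\psi_i\in C_c^\infty(U_i)$ with sum $1$ near $\Phi_{r_c}(K)$. For each $X\in K$ and each $i$, either $X\in O_i$ or $\psi_i\circ\Phi_{r_c}$ vanishes near $X$. Therefore

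$$
g=\sum_i(\psi_i\circ\Phi_{r_c})\,(F_i\circ\Phi_{r_i})\qquad\text{near }K .
$$

Let $\Phi$ compute $\Phi_{r_c}$ and all $\Phi_{r_i}$ in disjoint channels. Then $g=F\circ\Phi$ near $K$ for a $C^s$ function $F$, which we may take to have compact support.

*Polynomial approximation.* Let $\Omega$ be a closed ball containing $\Phi(K)$ and the support of $F$. The simultaneous Jackson theorem [1] gives polynomials $P_d$ of degree at most $d$ with

$$
\|P_d-F\|_{C^q(\Omega)}\le c\,d^{\,q-s}\,\omega_F(1/d),\qquad 0\le q\le s\le d .
$$

Here $c$ is independent of $d$, and $\omega_F$ is the modulus of continuity of the derivatives of $F$ of order $s$. The chain rule and (4.1) yield $\|\bar P_d\circ\Phi-g\|_{C^q(K)}=o(d^{\,q-s})$.

By Hilbert's finiteness theorem [14], finitely many homogeneous invariants generate all invariant polynomials on the feature space. A bilinear network with some number $n_0$ of blocks computes these generators. Each further block can retain its scalar inputs and append their pairwise products. After $n$ blocks, all monomials of degree at most $d=2^{n-n_0}$ in the generators are available, and $\bar P_d$ is an affine combination of them. ∎

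The use of immersions for $C^s$ approximation goes back to Nachbin [11].

**Remark 4.3 (Forces).** Consider a compact set of configurations for which the hypotheses of Theorem 4.2 hold with every atom as the root. Apply the theorem to all these rooted configurations and sum over the roots. The total energy then has error $o(2^{-sn})$ and the forces have error $o(2^{-(s-1)n})$, uniformly on the set, even where the neighbor graph changes.

## 5. Necessity of the degree conditions

Regular polygons are a known obstruction for low degrees [4, 8, 9]. We stack polygons in a tree and twist the last ones so that the angular frequencies forced at successive layers add up. In this section all atoms have one type, $r_c=1$, $\mathbb R^3=\mathbb C\times\mathbb R$, and $\omega=e^{2\pi i/\kappa}$.

### 5.1. A tree of twisted polygons

Call a layer $t\ge2$ *branching* if $\alpha_t>0$. Put $I_t=\{0,\dots,\kappa-1\}$ if $t=1$ or $t$ is branching, and $I_t=\{0\}$ otherwise.

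The root is the only atom of level $T$. An atom of level $t\ge1$, labeled $(k_T,\dots,k_{t+1})$, has one child of level $t-1$ for each $k_t\in I_t$. The child is displaced from it by

$$
y_t=(\zeta_t\omega^{k_t},\ \eta_t)\quad(t\ge2),\qquad
y_1=(\zeta_1\omega^{k_1}e^{i(\theta-\phi)},\ \eta_1),\qquad
\phi=\frac{2\pi}{\kappa^2}\sum_{t=2}^T\alpha_tk_t .
$$

Here $\eta_t>0$. We take $\zeta_t=0$ for nonbranching $t\ge2$, and $\zeta_t\ne0$ otherwise. The level-$1$ atom with all labels zero has one extra child, the *marker*, displaced by $(\zeta_0,\eta_1)$ with $0<|\zeta_0|\ne|\zeta_1|$. Call this rooted configuration $X_\theta$. It has at most $T\kappa^T+2$ atoms.

**Lemma 5.1.** *The parameters can be chosen so that the following hold for all small $\theta$.*

1. *Two atoms are neighbors exactly when they have the same level or are parent and child.*
2. *Every shell has at most $\kappa$ atoms.*

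*Proof.* Choose the parameters in the order $t=T,\dots,1$. Suppose that level $t$ consists of distinct points in a horizontal plane. Take $0<d<1/(4T)$ smaller than their mutual distances. Choose $|\zeta_t|<d/4$, also $|\zeta_0|<d/4$ when $t=1$, and set $\eta_t=\sqrt{1-d^2/4}$.

The children are distinct. Each has horizontal distance less than $d/4$ from its parent and more than $3d/4$ from the other atoms of level $t$. Its parent is therefore its only neighbor in that level. Each level has diameter less than $1/8$, and $\eta_t>1/2$. This proves the first claim. All inequalities are strict, so the claim survives small changes of $\theta$, of the $\eta_t$, and of the nonzero $\zeta_t$.

Set $\theta=0$ and consider shells within one level. The horizontal position of an atom is $\sum_t\zeta_tu_t$, summed over the nonzero parameters. Each coefficient $u_t$ is zero or unimodular and does not depend on $\zeta$. We identify the atom with its coefficient vector $u$. Perturb $\zeta$ off finitely many proper real algebraic sets, so that an equality

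$$
\Bigl|\sum_t\zeta_t(v_t-u_t)\Bigr|=\Bigl|\sum_t\zeta_t(v'_t-u_t)\Bigr|
$$

for atoms $v,v'\ne u$ of one level holds only if it holds identically in $\zeta$. Such an identity forces $v'-u=\lambda(v-u)$ with $|\lambda|=1$.

If one of the three atoms is the marker, the coordinate $t=0$ gives $v'=v$. Otherwise choose $t$ with $v_t\ne u_t$. Then $v'_t$ lies on the unit circle at distance $|v_t-u_t|$ from the unimodular number $u_t$. This leaves at most two values, each of which determines $\lambda$ and $v'$. Shells within a level thus have at most two atoms. For $\kappa=1$ they have at most one, because no level has more than two atoms.

Finally, perturb the $\eta_t$ so that $|y_1|,\dots,|y_T|$ and the length of the marker bond are distinct. These lengths exceed $1/2$. Every remaining shell then consists of a parent, of the marker, or of at most $\kappa$ children. Distinct distances stay distinct for small $\theta$, which proves the second claim. ∎

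### 5.2. Cancellation of the twist

**Lemma 5.2.** *Suppose that $f_1<2\kappa$ and that (D) fails. For every network of $\mathcal B(\mathbf f,L)$, the feature $\Phi(X_\theta)$ is constant on the range of $\theta$ in Lemma 5.1.*

*Proof.* Expanding (2.1) writes the root feature as a sum over walks of at most $T$ steps from the root. Only atoms of level $0$ move with $\theta$. By Lemma 5.1, a walk that reaches this level uses all $T$ layers and descends the tree. Up to a term independent of $\theta$, the feature is therefore

$$
\sum_{k_1,\dots,k_T}W_T(y_T)\cdots W_1(y_1)\,e, \tag{5.1}
$$

where $e$ is the embedding of the common type.

Complexify $\mathcal V$, and let $R_\gamma$ be the rotation by $\gamma$ about the vertical axis. The bound on the filter degree gives

$$
W_t\bigl(R_\gamma(\zeta_t,\eta_t)\bigr)=\sum_{|m|\le f_t}e^{im\gamma}\,W_{t,m},
$$

where only $m=0$ occurs if $\zeta_t=0$. By (2.2),

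$$
D(R_\gamma)\,W_{t,m}\,D(R_\gamma)^{-1}=e^{im\gamma}\,W_{t,m}. \tag{5.2}
$$

Thus (5.1) equals $\sum_{\mathbf m}e^{im_1\theta}c_{\mathbf m}w_{\mathbf m}$, with

$$
c_{\mathbf m}=\sum_{k_1,\dots,k_T}e^{-im_1\phi}\,\omega^{m_1k_1+\dots+m_Tk_T},
\qquad w_{\mathbf m}=W_{T,m_T}\cdots W_{1,m_1}e .
$$

Suppose that a term with $m_1\ne0$ is nonzero. By complex conjugation we may assume $m_1>0$. We derive the three conditions of (D).

The sum over $k_1$ vanishes unless $\kappa$ divides $m_1$. Since $m_1\le f_1<2\kappa$, we get $m_1=\kappa$ and $f_1\ge\kappa$.

The definition of $\phi$ now gives

$$
c_{\mathbf m}=\kappa\prod_{t=2}^T\ \sum_{k_t\in I_t}\omega^{(m_t-\alpha_t)k_t}.
$$

For a branching layer, this forces $m_t\equiv\alpha_t\pmod\kappa$. Since $m_t\ge-f_t=\alpha_t+1-\kappa$, it follows that $m_t\ge\alpha_t$. For a nonbranching layer, $m_t=0=\alpha_t$. In both cases $f_t\ge m_t\ge\alpha_t$, so $f_t\ge\lfloor\kappa/2\rfloor$.

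Finally, $e$ is invariant, so (5.2) gives $D(R_\gamma)w_{\mathbf m}=e^{i(m_1+\dots+m_T)\gamma}w_{\mathbf m}$. The frequencies of $D(R_\gamma)$ lie between $-L$ and $L$. Hence $L\ge m_1+\dots+m_T\ge L_T$.

So (D) holds, contrary to the hypothesis. Only terms with $m_1=0$ remain. ∎

**Theorem 5.3 (Necessity).** *Let $f_1<2\kappa$, $R_c\ge Tr_c$, and $M\ge T\kappa^T+2$. If (D) fails, there is an admissible class on which $\mathcal B(\mathbf f,L)$ is not universal. This remains true if the readout may be any function.*

*Proof.* By Lemma 5.1, $X_\theta\in\mathcal X_\kappa$ for small $\theta$. Any two atoms are joined by moving from one of them toward the root until the levels agree, and then taking at most one step within that level. The graph therefore has diameter at most $T$. In particular, $X_\theta$ is admissible with any atom as the root, and all its atoms lie in the physical environment.

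Let $\Delta$ be the finite set of interatomic distances of $X_0$. The distance $|\zeta_0-\zeta_1e^{i\theta}|$ from the marker to one of its siblings is continuous and is not constant near $\theta=0$. Fix a small $\theta$ for which it is not in $\Delta$. Define

$$
\varepsilon=\sum_{j\ne k}(R_c-|x_j|)(R_c-|x_k|)\,\operatorname{dist}(|x_j-x_k|,\Delta), \tag{5.3}
$$

summed over the atoms of the physical environment other than the root. This target belongs to $\mathcal F^0_{R_c}$. It vanishes at $X_0$ and is positive at $X_\theta$. By Lemma 5.2, every network gives the two configurations the same energy. Its error on $\{X_0,X_\theta\}$ is at least $g_\varepsilon(X_\theta)/2$. ∎

The orbits of $X_0$ and $X_\theta$ also form a class satisfying the hypotheses of [10, Theorem 5.3]. When all layers share one bound on the filter degree, much weaker assumptions on $R_c$ and $M$ suffice.

**Corollary 5.4.** *Let $R_c>r_c$ and $M\ge T+\kappa+1$. The $T$-layer BREMPs with filter degrees at most $f$ and feature degree at most $L$ are universal on every admissible class if and only if $f\ge\kappa$ and $L\ge\kappa$.*

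*Proof.* Sufficiency follows from Theorem 4.1, since all $\alpha_t$ vanish.

For necessity, take a path of $T$ bonds with distinct lengths in $(1/2,1)$, with all other distances greater than $1$, and with its ends less than $R_c$ apart. For $T=1$ this is a single bond. For $T\ge2$, start from a regular $(T+1)$-gon with unit sides. Slide its vertices along the circumcircle so that $T$ sides shorten slightly and the last one lengthens slightly.

Make one end the root, and rotate the path so that the bond at the other end is vertical. Replace that end by a level-$0$ polygon and a marker as in §5.1, with $\phi=0$ and small generic $\zeta_0,\zeta_1$. The configuration has $T+\kappa+1$ atoms and graph diameter at most $T$. Its shells have at most $\kappa$ atoms, as in Lemma 5.1, and the polygon and marker lie in the physical environment.

As in (5.1), the part of the root feature that can depend on $\theta$ is a fixed linear map applied to $\kappa\sum_{\kappa\mid m}e^{im\theta}W_{1,m}e$. By the filter bound and (5.2), $W_{1,m}e=0$ for $|m|>\min(f,L)$. The feature is therefore constant if $\min(f,L)<\kappa$. The target (5.3) again separates two members of the family. ∎

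## 6. Discussion and perspective

The shell multiplicity $\kappa$ is the exact threshold for both angular degrees of the BREMP, at every depth. With filter degrees at most $\kappa$, the feature degree has to grow precisely when later layers use filters of degree below $\kappa-1$, and (D) gives the amount. The degrees that suffice for energies also suffice for forces and higher derivatives.

The lower bounds concern the worst admissible class, and the depth in them equals the number of hops needed for coverage. Particular materials, or networks with spare layers, may need less. The sum in (D) is shown to be necessary only for layers that are affine in the features, and the proof uses a large range and a large density bound. We do not know the exact trade-off at a fixed density, or when the first filter has degree $2\kappa$ or more.

The rate in Theorem 4.2 counts readout blocks. The width of the readout grows with the accuracy, and the width of the representation there may depend on the compact set and the target. Sharp rates in the total number of parameters remain open.
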